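\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\bH}{\bar H}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}

\title{A size-extensive Temple inequality for gapped lattice Hamiltonians: {\it a posteriori} bounds for locally accurate, short-range correlated states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We derive {\it a posteriori} error estimates for the ground state of an interacting spin or fermion lattice Hamiltonian of finite range, with constants independent of the number of sites. We assume that the lowest eigenvalue is simple with a gap $\Delta$, and that the trial state has short-range correlations. We also assume that its reduced density matrices match the exact ones on balls of radius polylogarithmic in the target accuracy, up to an inverse power of that radius. The energy error is then at most the energy variance divided by $\Delta$, times a factor that tends to one in the limit of accurate trial states. This is Temple's inequality with its sharp constant, but the total error may now be proportional to the volume. Under the same assumptions we prove a converse bound, bounds from higher cumulants and bounds for reduced density matrices, and we construct an asymptotically exact estimator. For translation-invariant states obtained from a product state by a quasi-local unitary, the matching assumption can be replaced by a size-independent threshold on the energy error per site, provided the infinite system has a unique translation-invariant ground state.
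\end{abstract}

\tableofcontents

\section{Introduction}

Many computations in condensed matter physics and quantum chemistry approximate the lowest eigenvalue $E_0$ of a many-body Hamiltonian $H$. A normalized trial state $\psi$ gives the upper bound $E=(\psi,H\psi)$, and the standard measure of its quality is the residual norm $\sigma=\|(H-E)\psi\|$, whose square is the energy variance. The inequality of Temple~\cite{Temple} and Kato~\cite{Kato} relates the two. If $E_1$ is the second eigenvalue, then
\begin{equation}\label{eq:temple}
 E-E_0\le\frac{\sigma^2}{E_1-E}\qquad\text{provided that }E<E_1 .
\end{equation}
See~\cite{PA} for a recent use with unitary coupled cluster states. For a system of $N$ sites, however, an approximation of fixed quality has an error proportional to $N$, while $E_1-E_0$ stays bounded. The condition $E<E_1$ then fails for large $N$, and the overlap of $\psi$ with the ground state is typically exponentially small.

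The variance is nevertheless used as an error measure for large systems. Extrapolation to zero variance is common for variational and tensor network methods~\cite{KI,Sorella,HHS,YC}, and the benchmark~\cite{Wu} ranks computations by a rescaled variance, which it validates empirically. The connected moments expansion~\cite{Cios} uses higher cumulants of the energy in a similar way. The usual argument for a linear relation between error and variance treats $\psi$ as a small perturbation of the ground state in norm, so it does not apply to these systems. Rigorous lower bounds on the energy per site come from finite subsystems and semidefinite relaxations~\cite{Anderson,Eisert,FFS}, but their accuracy is set by the size of the relaxation and does not improve with $\psi$. Residual-based estimates are also known for the coupled cluster method~\cite{RS}, with constants that depend on the system.

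For independent fermions, the obstruction was overcome by Canc\`es, Dusson, Maday, Stamm and Vohral\'ik~\cite{CDMSV}. They bound the error $\sum_{i\le M}(\lambda_{ih}-\lambda_i)$ in a sum of eigenvalues of a one-particle operator $A$, and the error in the associated projector $\gamma_h$, by a weighted Hilbert--Schmidt norm of the cluster residual $(1-\gamma_h)A\gamma_h$. The sum is the energy error of a Slater determinant, and the unweighted norm of the cluster residual is its $\sigma$. Their gap condition $\lambda_{Mh}<\lambda_{M+1}$ compares the error of one orbital with the gap, whereas \eqref{eq:temple} compares the total error with it. Their bounds were carried over to convex mean-field models in~\cite{Bord}. These arguments rest on the one-particle structure.

In this article, we prove a bound of this kind for interacting lattice systems. The setting is described in Section~\ref{sec:setting}. The Hamiltonian has bounded interactions of finite range, in any dimension, and a simple ground state $\Omega$ with gap $\Delta$ (Assumption~\ref{as:gap}). We do not assume weak coupling, absence of frustration, translation invariance, or a gap for any perturbation or restriction of $H$. The trial state has a correlation length $\xi$ (Assumption~\ref{as:corr}). The condition $E<E_1$ is replaced by a local one (Assumption~\ref{as:prox}): for a length $\ell$, the largest distance $\delta$ between $\psi$ and $\Omega$ on a ball of radius $\ell^2$ satisfies $\theta:=C_0\ell^{K_0}\delta\le1$.

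Let $v=\sigma^2/N\in(0,1/2]$ be the variance per site, and suppose that these assumptions hold with $\ell\ge C_1\xi\log^2(\xi/v)$. Our main estimate, Theorem~\ref{thm:energy} with Corollary~\ref{cor:norem}, reads
\begin{equation}\label{eq:intro1}
 \frac{\sigma^2}{2C_0\ell^{2d}}\le E-E_0\le(1+\theta+v)\,\frac{\sigma^2}{\Delta},
\end{equation}
where $d$ is the dimension. The reduced density matrices of $\psi$ and $\Omega$ on balls of radius $1\le r\le\ell$ satisfy
\begin{equation}\label{eq:intro2}
 \sum_x\big\|\gamma_{B(x,r)}-\gamma^0_{B(x,r)}\big\|_1^2\le 2C_0r^d\sigma^2 .
\end{equation}
We also construct an estimator $\mathcal E$ from local expectation values in $\psi$ such that
\begin{equation}\label{eq:intro3}
 |E-E_0-\mathcal E|\le(\theta+v)(E-E_0).
\end{equation}
The constants depend only on $d$ and $\Delta$. As in \eqref{eq:temple}, coarse information is turned into a fine bound. For fixed $\xi$, the hypothesis asks for a local accuracy that is an inverse power of $\log(1/v)$, and the conclusion is an error per site of order $v$.

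The proof linearizes a state that is far from $\Omega$ in norm. In Section~\ref{sec:res}, we write each local residual as a local operator of {\em equally small norm} applied to $\psi$, and we apply these operators to $\Omega$ instead. This produces a vector $\chi\perp\Omega$, whose norm may be of order $\sqrt N$. In Section~\ref{sec:equiv}, we show that the $j$-th cumulant of $H-E_0$ in $\psi$ is close to $(\chi,(H-E_0)^j\chi)$, for each fixed $j\ge1$. The upper bound in \eqref{eq:intro1} is then the gap inequality for $\chi$.

We use several known tools: Lieb--Robinson bounds~\cite{LR,NSY}, the filtered energy densities of Hastings~\cite{Has} and Kitaev~\cite{Kit}, the generator of quasi-adiabatic continuation~\cite{HW}, and Uhlmann's theorem~\cite{Uhl}. Uhlmann's theorem was combined with decay of correlations in~\cite{BH}, and a related notion of local reversibility appears in~\cite{KAAV}. Local gap conditions are used in~\cite{YSL} to study metastable states. To our knowledge, the linearization and the resulting bounds are new.

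Section~\ref{sec:apost} contains the final estimates. For states prepared by a quasi-local unitary, Section~\ref{sec:prepared} reduces Assumption~\ref{as:prox} to a fixed threshold, which does not depend on the target accuracy. Table~\ref{tab} lists the results and their assumptions. Section~\ref{sec:ex} shows that the constant $1/\Delta$ is sharp and that neither assumption on $\psi$ can be dropped. Section~\ref{sec:concl} states the limitations, and Appendix~\ref{app} proves three locality lemmas.

\begin{table}[ht]
\centering
\begin{tabular}{|p{5.3cm}|p{6.3cm}|}
\hline
Assumptions & Results\\ \hline
\ref{as:gap}, \ref{as:corr} and \ref{as:prox} & Theorem~\ref{thm:energy} (energy), Theorem~\ref{thm:cum} (cumulants), Theorem~\ref{thm:dm} (density matrices), Corollary~\ref{cor:norem}\\ \hline
\ref{as:gap}, prepared state with small defect probability & Theorem~\ref{thm:prep} (fixed local threshold)\\ \hline
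\ref{as:gap}, prepared state, translation invariance, uniqueness in infinite volume & Corollary~\ref{cor:thermo} (threshold on the energy per site)\\ \hline
\end{tabular}
\caption{Main results and their assumptions.}\label{tab}
\end{table}

\section{Setting}\label{sec:setting}

This section describes the Hamiltonian, the tools used to analyze it, and the admissible trial states.

\subsection{The eigenvalue problem}

Let $\Lambda$ be a finite connected graph with $N$ vertices and graph distance $|x-y|$. We suppose that its closed balls satisfy $|B(x,r)|\le(2r+1)^d$ for some $d\ge1$. The main examples are boxes and tori in $\mathbb Z^d$ with the maximum-norm distance.

The Hilbert space $\mathcal H$ is either a tensor product of finite-dimensional spaces, one per site, or a parity sector of a fermionic Fock space with finitely many orbitals per site. Its inner product is antilinear in the first argument, and $\av{A}_\phi:=(\phi,A\phi)$. We write $\cA(X)$ for the algebra of operators supported in $X\subset\Lambda$; for fermions it contains only the even operators. Algebras of disjoint sets commute. We abbreviate
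\[
 \cA_x(r):=\cA(B(x,r)),\qquad \cA_x^c(r):=\cA(\Lambda\setminus B(x,r)).
\]
The Hamiltonian is
\[
 H=\sum_{x\in\Lambda}h_x,\qquad h_x=h_x^\dag\in\cA_x(1),\qquad\|h_x\|\le1 .
\]
Any bounded finite-range interaction on $\mathbb Z^d$ takes this form after grouping sites and rescaling.

\begin{assumption}[Gap condition]\label{as:gap}
The lowest eigenvalue $E_0$ of $H$ is simple, and the other eigenvalues are at least $E_0+\Delta$, with $\Delta>0$.
\end{assumption}

We denote by $\Omega$ a normalized ground state, and set $\bH:=H-E_0$ and $Q:=1-|\Omega\rangle\langle\Omega|$. The inverse $\bH^{-1}$ is taken on the range of $Q$.

We fix an integer $n\ge3$, the highest order of the cumulants considered; $n=3$ suffices outside Theorem~\ref{thm:cum}. Generic constants $C,c>0$ depend only on $d,\Delta,n$, and generic exponents $K$ only on $d,n$.

\subsection{Functional analysis setting}

Let $\gamma_X^\phi$ be the reduced density matrix on $X$ of a unit vector $\phi$. We use two distances on $X$:
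\begin{align*}
 \|\gamma_X^\phi-\gamma_X^{\phi'}\|_1&=\max\{\av O_\phi-\av O_{\phi'}:\ O=O^\dag\in\cA(X),\ \|O\|\le1\},\\
 b_X(\phi,\phi')&:=\min\{\|V\phi-\phi'\|:\ V\in\cA(\Lambda\setminus X)\text{ unitary}\}.
\end{align*}
By Uhlmann's theorem~\cite{Uhl}, $b_X$ is the Bures distance between the reduced density matrices. The Fuchs--van de Graaf inequalities~\cite{FvdG} give
\begin{equation}\label{eq:uhl}
 b_X(\phi,\phi')^2\le\|\gamma_X^\phi-\gamma_X^{\phi'}\|_1\le2\,b_X(\phi,\phi').
\end{equation}
This also holds for fermions. Indeed, the optimal $V$ comes from the polar decomposition of $\mathrm{Tr}_X|\phi\rangle\langle\phi'|$, which is even because $\phi$ and $\phi'$ have the same parity.

Let $\tau_t(A):=e^{itH}Ae^{-itH}$. Let $\tau_t^{x,r}$ be the dynamics generated by the terms $h_y$ with $B(y,1)\subset B(x,r)$; it preserves $\cA_x(r)$. We use the Lieb--Robinson bound~\cite{LR,NS,NSY}, and its consequence by Duhamel's formula, in the following form. There is $\nu=\nu(d)>0$ such that, for $r\ge1$, $s\ge0$, and $A\in\cA_x(r)$, $A'\in\cA_x^c(r+s)$ of norm at most one,
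\begin{equation}\label{eq:LR}
 \|[\tau_t(A),A']\|+\|\tau_t(A)-\tau_t^{x,r+s}(A)\|\le C(r+s)^{2d}e^{\nu|t|-s}.
\end{equation}

Fix an even real function $\hat f$ of Gevrey class two, equal to $1$ near $0$ and to $0$ for $|\lambda|\ge\Delta$. Put $\hat g(\lambda):=(1-\hat f(\lambda))/|\lambda|$, and define real even functions $F=f,g$ by $\hat F(\lambda)=\int F(t)e^{i\lambda t}dt$. Both transforms lie in $L^2$ and satisfy $\|\hat F^{(j)}\|_{L^1}\le C^{j+1}j!^2$ for $j\ge1$. Hence $F\in L^1$, and $|F(t)|\le Ce^{-c\sqrt{|t|}}$ for $|t|\ge1$. Assumption~\ref{as:gap} gives
\begin{equation}\label{eq:filter}
 \int f(t)\,dt=1,\qquad\int f(t)e^{it\bH}dt=1-Q,\qquad\int g(t)e^{it\bH}dt=\bH^{-1}Q .
\end{equation}
Splitting the integral at $|t|=s/(2\nu)$, we obtain from \eqref{eq:LR} that
\begin{equation}\label{eq:LRint}
 \int|F(t)|\Big(\|[\tau_t(A),A']\|+\|\tau_t(A)-\tau_t^{x,r+s}(A)\|\Big)dt\le C(r+s)^{2d}e^{-c\sqrt s}.
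\end{equation}
For a self-adjoint operator $O$, \eqref{eq:filter} also shows that
\begin{equation}\label{eq:S}
 S_O:=\int g(t)\,\tau_t([H,O])\,dt\quad\text{satisfies}\quad S_O^\dag=-S_O,\quad S_O\Omega=QO\Omega .
\end{equation}

\begin{definition}[Correlation length]
A unit vector $\phi$ has correlation length at most $\xi\ge1$ if
\begin{equation}\label{eq:corr}
 |\av{AA'}_\phi-\av A_\phi\av{A'}_\phi|\le(2r+1)^de^{-\sqrt{s/\xi}}\,\|A\|\|A'\|
\end{equation}
for all $x\in\Lambda$, $r\ge1$, $s\ge0$, $A\in\cA_x(r)$ and $A'\in\cA_x^c(r+s)$.
\end{definition}

The left-hand side of \eqref{eq:corr} never exceeds $\|A\|\|A'\|$. Any bound of the form $C(r+s)^Ke^{-c\sqrt s}\|A\|\|A'\|$ therefore implies \eqref{eq:corr} for some $\xi=\xi(C,K,c)$, by taking a small power of the prefactor.

The next lemma is proved in Appendix~\ref{app}. Its first part is a weak form of the exponential clustering theorem~\cite{HK,NS}.

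\begin{lemma}[Correlations in the ground state]\label{lem:gs}
Let Assumption~\ref{as:gap} hold. Then $\Omega$ has correlation length at most $C$. Moreover, for $r\ge1$ and operators $A_x\in\cA_x(r)$,
\begin{gather}
 \Big\|\sum_xQA_x\Omega\Big\|^2\le Cr^d\sum_x\|A_x\|^2,\label{eq:bessel}\\
 |(A_y\Omega,\bH^{-1}QA_x\Omega)|\le Ce^{-c\sqrt{|x-y|}}\|A_x\|\|A_y\|\qquad\text{if }|x-y|\ge6r.\label{eq:resolvent}
\end{gather}
\end{lemma}

\subsection{Trial states}

Let $\psi\in\mathcal H$ be a unit vector. We set
\[
 E:=\av H_\psi,\quad\sigma:=\|(H-E)\psi\|,\quad v:=\sigma^2/N,\quad\gamma_X:=\gamma_X^\psi,\quad\gamma_X^0:=\gamma_X^\Omega .
\]
No Galerkin or stationarity condition is imposed on $\psi$.

\begin{assumption}[Short-range correlations]\label{as:corr}
The vector $\psi$ has correlation length at most $\xi$.
\end{assumption}

This is a property of the ansatz alone. It holds with $\xi$ independent of $N$ for product states, for circuits of bounded depth, for the more general states of Section~\ref{sec:prepared}, and for a fixed injective matrix product state on long rings. By Lemma~\ref{lem:gs}, it also holds for the gapped ground state of any other Hamiltonian of the above form, such as a mean-field one.

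The next assumption involves constants $C_0\ge1$ and $c_0>0$, which depend only on $d,\Delta,n$, and an exponent $K_0=K_0(d,n)$. Each result below asserts that it holds once $C_0$ and $K_0$ are large enough and $c_0$ is small enough.

\begin{assumption}[Local proximity]\label{as:prox}
For some $\ell\ge\max(\xi,C_0)$, and with $R:=\ell^2$,
\[
 \delta:=\max_{x\in\Lambda}b_{B(x,R)}(\psi,\Omega)\qquad\text{satisfies}\qquad\theta:=C_0\ell^{K_0}\delta\le1 .
\]
\end{assumption}

The remainder per site in our estimates will be
\begin{equation}\label{eq:zeta}
 \zeta:=C_0\ell^{K_0}e^{-c_0\sqrt{\ell/\xi}} .
\end{equation}

\begin{remark}[Verification of Assumption~\ref{as:prox}]
Only a coarse upper bound on $\delta$ is needed. For $R'\ge R$, the restriction of $\av\cdot_\Omega$ to $B(x,R')$ belongs to the convex set of states $\omega$ with $\omega(A^\dag[H,A])\ge0$ for all $A\in\cA_x(R'-2)$, which is the relaxation used in~\cite{FFS}. The largest trace distance on $B(x,R)$ between $\psi$ and an element of this set bounds $b_{B(x,R)}(\psi,\Omega)^2$, by \eqref{eq:uhl}. The size of this test does not depend on $N$. It can be inconclusive, for instance when $H$ has metastable states. Section~\ref{sec:prepared} gives other sufficient conditions.
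\end{remark}

In the proofs, $X\lesssim Y$ means $X\le C\ell^KY$, and $\cO(Y)$ denotes a number, vector or operator of norm $\lesssim Y$. We write $\eps:=e^{-c\sqrt{\ell/\xi}}$, where $c$ may decrease finitely many times. The generic constants never depend on $C_0,K_0,c_0$. Thus each term $\cO(\delta)$ that occurs is at most any prescribed fraction of $\theta$, and each term $\cO(\eps)$ is at most $\zeta$. Assumptions~\ref{as:gap}, \ref{as:corr} and~\ref{as:prox} are in force throughout Sections~\ref{sec:res} and~\ref{sec:equiv}.

\section{Local residuals and their liftings}\label{sec:res}

Here we split the residual into local parts and transport each part from $\psi$ to $\Omega$.

\subsection{Local residuals}

Following~\cite{Has,Kit}, set
\[
 \tilde k_x:=\int f(t)\,\tau_t(h_x)\,dt-\av{h_x}_\Omega,\qquad k_x:=\int f(t)\,\tau_t^{x,\ell}(h_x)\,dt-\av{h_x}_\Omega .
\]
These operators are self-adjoint, of norm at most $C$, and $k_x\in\cA_x(\ell)$. By \eqref{eq:filter} and \eqref{eq:LRint},
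\begin{equation}\label{eq:k}
 \sum_x\tilde k_x=\bH,\qquad\tilde k_x\Omega=0,\qquad k_x=\tilde k_x+\cO(\eps).
\end{equation}

\begin{definition}[Local residuals]
For $x\in\Lambda$, define $\Res_x:=(k_x-\av{k_x}_\psi)\psi$ and
\[
 \eta_x:=\|\Res_x\|,\qquad\bar\eta_x^2:=\sum_{y\in B(x,R)}\eta_y^2,\qquad\eta^2:=\sum_{x\in\Lambda}\eta_x^2 .
\]
\end{definition}

The unknown constant $\av{h_x}_\Omega$ cancels in $\Res_x$. We shall use without comment that $\eta_x\le C$, $\bar\eta_x\lesssim1$, $\sum_{y\in B(x,R)}\eta_y\lesssim\bar\eta_x$, and $\sum_x\bar\eta_x^2\lesssim\eta^2$.

Partial sums of the $k_y$ generate the correct dynamics on localized excitations, up to the time $T:=\ell/(2\nu)$. The proof is in Appendix~\ref{app}.

\begin{lemma}[Localized dynamics]\label{lem:dyn}
Let $1\le r\le R/2$ and $G:=\sum_{y\in B(x,r+7\ell)}k_y$. For $|t|\le T$ and $A\in\cA_x(r+5\ell)$,
\[
 e^{itG}Ae^{-itG}=\tau_t(A)+\cO(\eps\|A\|),\qquad e^{itG}A\Omega=e^{it\bH}A\Omega+\cO(\eps\|A\|).
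\]
\end{lemma}

\subsection{Liftings and the linearized error}

The small vector $\Res_x$ is produced by an operator of norm of order one. Replacing $\psi$ by $\Omega$ in this expression would cost an error $\delta$, which may be much larger than $\eta_x$. The next lemma reduces the cost to $\delta\eta_x$.

\begin{lemma}[Lifting]\label{lem:lift}
Let $\phi\in\{\psi,\Omega\}$, $1\le r\le R$ and $A\in\cA_x(r)$. There is a unitary $Z\in\cA_x(r+\ell)$ such that $W:=\|A\phi\|\,Z$ satisfies
\[
 A\phi=W\phi+\cO(\eps\|A\|).
\]
\end{lemma}

\begin{proof}
We may assume $\alpha:=\|A\phi\|>0$. Put $\phi':=A\phi/\alpha$ and $X:=\Lambda\setminus B(x,r+\ell)$. For $O\in\cA(X)$,
\[
 \alpha^2\big(\av O_{\phi'}-\av O_\phi\big)=\av{A^\dag A\,O}_\phi-\av{A^\dag A}_\phi\av O_\phi .
\]
By \eqref{eq:corr} and \eqref{eq:uhl}, $\alpha^2b_X(\phi,\phi')^2\lesssim\eps\|A\|^2$. Take for $Z$ a unitary that attains $b_X(\phi,\phi')$.
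\end{proof}

We call $W$ a {\em lifting} of $A\phi$. The unitary $Z$ maximizes $\Re\av{Z^\dag A}_\phi$, so it can be computed from $A$ and the reduced density matrix of $\phi$ on $B(x,r+\ell)$.

\begin{definition}[Linearized error]
Let $W_x\in\cA_x(2\ell)$ be a lifting of $\Res_x$, so that $\|W_x\|=\eta_x$. Put $\bar W_x:=W_x-\av{W_x}_\Omega$ and
\[
 w_x:=\bar W_x\Omega=QW_x\Omega,\qquad\chi_x:=\bH^{-1}w_x,\qquad\chi:=\sum_{x\in\Lambda}\chi_x,\qquad\chi^x:=\sum_{y\in B(x,R)}\chi_y .
\]
\end{definition}

We have $\chi=Q\chi$ and $\|\chi^x\|\lesssim\bar\eta_x$. Summing \eqref{eq:resolvent} over $y\notin B(x,R)$ gives
\begin{equation}\label{eq:tail}
 (\chi-\chi^x,A\Omega)=\cO(\eps\|A\|)\qquad\text{for }A\in\cA_x(3\ell).
\end{equation}
Each $\chi_x$ is a localized excitation. Indeed, by \eqref{eq:filter} and \eqref{eq:LRint},
\begin{equation}\label{eq:Y}
 Y_x:=\int g(t)\,\tau_t^{x,3\ell}(W_x)\,dt\in\cA_x(3\ell),\qquad\|Y_x\|\le C\eta_x,\qquad Y_x\Omega=\chi_x+\cO(\eps).
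\end{equation}

For each $x$, choose a unitary $V_x\in\cA_x^c(R)$ such that
\[
 \psi_x:=V_x\psi\qquad\text{satisfies}\qquad\|\psi_x-\Omega\|\le\delta .
\]
For $A\in\cA_x(R)$ we have $A\psi_x=V_xA\psi$. In particular, $\|A\psi_x\|=\|A\psi\|$ and $\av A_{\psi_x}=\av A_\psi$.

\begin{lemma}[Transport to the ground state]\label{lem:transport}
Let $A\in\cA_y(r)$ with $r\ge1$ and $|x-y|+r+\ell\le R$, and let $W$ be a lifting of $A\psi$. Then
\begin{equation}\label{eq:transport}
 A\psi_x=W\Omega+\cO(\delta\|A\psi\|+\eps\|A\|).
\end{equation}
Moreover, if $|x-y|\le R-2\ell$, then $\|k_y\psi\|\lesssim\eta_y+\eps$ and
\begin{equation}\label{eq:kw}
 k_y\psi_x=w_y+\cO(\delta\eta_y+\eps),\qquad V_x\Res_y=w_y+\cO(\delta\eta_y+\eps).
\end{equation}
\end{lemma}

\begin{proof}
Both $A$ and $W$ commute with $V_x$, so $A\psi_x=W\psi_x+\cO(\eps\|A\|)$. Since $\|W\|=\|A\psi\|$, this gives \eqref{eq:transport}. Next,
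\[
 |\av{k_y}_\psi|=|(\psi_x-\Omega,k_y\psi_x)+(k_y\Omega,\psi_x)|\le\delta\|k_y\psi\|+\cO(\eps),
\]
while $\|k_y\psi\|\le\eta_y+|\av{k_y}_\psi|$. As $\delta\le1/2$, we get $\|k_y\psi\|\le2\eta_y+\cO(\eps)$ and $\av{k_y}_\psi=\cO(\delta\eta_y+\eps)$. By \eqref{eq:transport}, the three vectors $k_y\psi_x$, $V_x\Res_y$ and $W_y\Omega$ therefore agree up to $\cO(\delta\eta_y+\eps)$. Finally, $k_y\psi_x=Qk_y\psi_x+\cO(\eps)$, so $W_y\Omega$ may be replaced by $QW_y\Omega=w_y$.
\end{proof}

\section{Error equivalences}\label{sec:equiv}

We now show that $\chi$ plays the role that $\psi-\Omega$ plays when $\psi$ is close to $\Omega$ in norm.

\subsection{Eigenvector error equivalence}

The vectors $\psi_x$ and $\chi^x$ are compared through local operators that almost annihilate $\Omega$. This is the central step of the paper.

\begin{theorem}[Local linearization]\label{thm:lin}
For all $x\in\Lambda$ and $a\in\cA_x(3\ell)$,
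\begin{align}
 \|a\psi_x-a\chi^x\|&\lesssim(\delta\bar\eta_x+\eps)\|a\|+\|a\Omega\|,\label{eq:lin1}\\
 \|a\psi\|&\lesssim(\bar\eta_x+\eps)\|a\|+\|a\Omega\|.\label{eq:lin2}
\end{align}
\end{theorem}

\begin{proof}
By homogeneity, we may take $\|a\|\le1$.

{\bf Step 1.} Let more generally $a\in\cA_x(r)$ with $1\le r\le R/2$ and $\|a\|\le1$. Set $a_t:=\tau_{-t}^{x,r+\ell}(a)\in\cA_x(r+\ell)$ and $m(a):=\max_{|t|\le T}\|a_t\psi\|$. We claim that
\begin{equation}\label{eq:step}
 \|a\psi_x-a\chi^x\|\lesssim\delta\,m(a)+\delta\bar\eta_x+\|a\Omega\|+\eps,
\end{equation}
uniformly in $a$ and $r$. In this step, $\approx$ denotes equality up to $\cO$ of the right-hand side of \eqref{eq:step}.

Let $X:=B(x,r+7\ell)$ and $G:=\sum_{y\in X}k_y$, and note that $r+9\ell\le R$. For $|t|\le T$, \eqref{eq:LR} and Lemma~\ref{lem:dyn} give
\begin{equation}\label{eq:intertw}
 ae^{it\bH}=e^{it\bH}a_t+\cO(\eps),\quad ae^{itG}=e^{itG}a_t+\cO(\eps),\quad\|a_t\Omega\|\le\|a\Omega\|+\cO(\eps).
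\end{equation}
Let $L_t\in\cA_x(r+2\ell)$ be a lifting of $a_t\psi$. By \eqref{eq:transport}, $a_t\psi_x\approx L_t\Omega$. Applying Lemma~\ref{lem:dyn} to $L_t$, we find
\begin{equation}\label{eq:chain}
 ae^{it\bH}\psi_x\approx e^{it\bH}L_t\Omega\approx e^{itG}L_t\Omega\approx ae^{itG}\psi_x=a\psi_x+i\int_0^tae^{isG}G\psi_x\,ds .
\end{equation}
By \eqref{eq:kw}, $G\psi_x\approx\sum_{y\in X}w_y$.

We next check that $ae^{isG}w_y\approx ae^{is\bH}w_y$ for $y\in X$ and $|s|\le T$. By \eqref{eq:intertw}, it suffices to compare $e^{isG}a_s\bar W_y\Omega$ with $e^{is\bH}a_s\bar W_y\Omega$. If $|x-y|\le r+3\ell$, then $a_s\bar W_y\in\cA_x(r+5\ell)$ and Lemma~\ref{lem:dyn} applies. Otherwise $a_s$ commutes with $\bar W_y$, so both vectors have norm at most $C\|a_s\Omega\|$ and are $\approx0$.

Put $\chi_X:=\sum_{y\in X}\chi_y$. Since $i\int_0^te^{is\bH}w_y\,ds=(e^{it\bH}-1)\chi_y$, relation \eqref{eq:chain} becomes
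\[
 a(\psi_x-\chi_X)\approx ae^{it\bH}(\psi_x-\chi_X),\qquad|t|\le T .
\]
Integrate this against $f$. The times $|t|>T$ contribute $\cO(\eps)$, because $\|\chi_X\|\lesssim1$. By \eqref{eq:filter},
\[
 a(\psi_x-\chi_X)\approx a(1-Q)(\psi_x-\chi_X)=(\Omega,\psi_x)\,a\Omega\approx0 .
\]
For $y\in B(x,R)\setminus X$, the operators $a$ and $Y_y$ commute, so \eqref{eq:Y} gives $a\chi_y\approx Y_ya\Omega\approx0$. Thus $a\chi_X\approx a\chi^x$, which proves \eqref{eq:step}.

{\bf Step 2.} We remove $m(a)$ by iteration. Let $a^{(0)}:=a\in\cA_x(3\ell)$ and $J:=\lfloor\ell/4\rfloor$. For $0\le j<J$, apply Step~1 to $a^{(j)}$ with $r=(j+3)\ell\le R/2$, and let $a^{(j+1)}$ be an operator $(a^{(j)})_t$ that attains $m(a^{(j)})$. All these operators have norm at most one. Adding at most $J$ copies of the last inequality in \eqref{eq:intertw} gives $\|a^{(j)}\Omega\|\le\|a\Omega\|+\cO(\eps)$.

Put $\mu_j:=\|a^{(j)}\psi\|\le1$. The coefficient of $m$ in \eqref{eq:step} is $\cO(\delta)$, hence at most $1/2$. Since $\|\chi^x\|\lesssim\bar\eta_x$,
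\[
 \mu_j\le\tfrac12\mu_{j+1}+\cO(\bar\eta_x+\|a\Omega\|+\eps),\qquad0\le j<J,
\]
uniformly in $j$. As $2^{-J}\lesssim\eps$, both $\mu_0$ and $\mu_1=m(a)$ are $\cO(\bar\eta_x+\|a\Omega\|+\eps)$. The bound on $\mu_0$ is \eqref{eq:lin2}. Inserting the bound on $\mu_1$ into \eqref{eq:step} gives \eqref{eq:lin1}.
\end{proof}

\subsection{Eigenvalue error equivalence}

The joint cumulant of operators $A_1,\dots,A_j$ in a unit vector $\phi$ is the multilinear expression
\begin{equation}\label{eq:cumdef}
 \av{A_1;\dots;A_j}_\phi:=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\Big\langle\prod_{i\in I}A_i\Big\rangle_\phi .
\end{equation}
The sum runs over the partitions of $\{1,\dots,j\}$, and operator products are taken in increasing order of the index. Let $\kappa_j:=\av{\bH;\dots;\bH}_\psi$, with $j$ entries. Then
\[
 \kappa_1=E-E_0,\qquad\kappa_2=\sigma^2,\qquad\kappa_3=\av{(H-E)^3}_\psi .
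\]
For $j\ge2$, the number $\kappa_j$ does not depend on $E_0$ and is computable from $\psi$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Distant contributions to cumulants]\label{lem:far}
Let $\phi\in\{\psi,\Omega\}$ and $2\le j\le n$. For each $i\le j$, let $(A^i_y)_{y\in\Lambda}$ be one of the families $(\tilde k_y)$, $(\bar W_y)$, $(\bar W_y^\dag)$. For every $x_1$, the sum of $|\av{A^1_{x_1};\dots;A^j_{x_j}}_\phi|$ over all $x_2,\dots,x_j$ with $\max_i|x_i-x_1|>R/2$ is $\cO(\eps)$.
\end{lemma}

\begin{theorem}[Cumulants as quadratic forms]\label{thm:quad}
For $1\le j\le n$,
\begin{equation}\label{eq:quad}
 \kappa_j=(\chi,\bH^j\chi)+\cO(\delta\|\chi\|^2+N\eps).
\end{equation}
Moreover,
\begin{equation}\label{eq:etachi}
 \|\bH\chi\|^2\le C\ell^d\eta^2,\qquad\eta^2\le C\ell^d\|\chi\|^2+\cO(N\eps).
\end{equation}
\end{theorem}

\begin{proof}
{\bf Step 1: local expectation values.} Let $k$ be $k_x$ or $k_x^2$. Write $k=aua$ with $a:=|k|^{1/2}$ and $u:=\operatorname{sign}k$, both in $\cA_x(\ell)$. We have $\|a\Omega\|^2\le\|k\Omega\|\lesssim\eps$. Both parts of Theorem~\ref{thm:lin} then give
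\[
 \av k_\psi=(a\psi_x,ua\psi_x)=(a\chi^x,ua\psi_x)+\cO(\delta\bar\eta_x^2+\eps)=(\chi^x,k\psi_x)+\cO(\delta\bar\eta_x^2+\eps).
\]
Replace $k_x\psi_x$ by $w_x=\bar W_x\Omega$ using \eqref{eq:kw}, and then $\chi^x$ by $\chi$ using \eqref{eq:tail}. This yields
\begin{equation}\label{eq:localexp}
 \av{k_x}_\psi=(\chi,w_x)+\cO(\delta\bar\eta_x^2+\eps),\qquad\av{k_x^2}_\psi=(\chi,Qk_x\bar W_x\Omega)+\cO(\delta\bar\eta_x^2+\eps).
\end{equation}

{\bf Step 2: proof of \eqref{eq:etachi}.} Since $\bH\chi=\sum_xQW_x\Omega$, the first inequality follows from \eqref{eq:bessel}. For the second, sum the bounds $\eta_x^2\le\av{k_x^2}_\psi$. By \eqref{eq:localexp}, and by \eqref{eq:bessel} with $\|k_x\bar W_x\|\le C\eta_x$,
\[
 \eta^2\le C\ell^{d/2}\|\chi\|\,\eta+\cO(\delta\eta^2+N\eps).
\]
Young's inequality and Assumption~\ref{as:prox} give the claim. It now suffices to prove \eqref{eq:quad} with the error $\cO(\delta\eta^2+N\eps)$.

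{\bf Step 3: the case $j=1$.} Sum the first relation in \eqref{eq:localexp} over $x$, and use \eqref{eq:k} and $\sum_xw_x=\bH\chi$.

{\bf Step 4: the case $j\ge2$.} By \eqref{eq:k},
\begin{align*}
 \kappa_j&=\sum_{x_1,\dots,x_j}\av{\tilde k_{x_1};\dots;\tilde k_{x_j}}_\psi,\\
 (\chi,\bH^j\chi)&=\sum_{x_1,\dots,x_j}\av{\bar W_{x_1}^\dag\tilde k_{x_2}\cdots\tilde k_{x_{j-1}}\bar W_{x_j}}_\Omega .
\end{align*}
Each moment in the second sum equals the corresponding cumulant. Indeed, a block of \eqref{eq:cumdef} that does not contain the index $1$ either begins with some $\tilde k$ or consists of $\bar W_{x_j}$ alone, so its expectation in $\Omega$ vanishes. By Lemma~\ref{lem:far}, we may thus restrict both sums to $x_2,\dots,x_j\in B(x_1,R/2)$. We may then replace each $\tilde k$ by $k$. The total cost is $\cO(N\eps)$.

Fix such a tuple and put $x:=x_1$. For $y_1,\dots,y_i\in B(x,R/2)$ with $1\le i\le j$, Lemma~\ref{lem:transport} gives
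\[
 \av{k_{y_1}\cdots k_{y_i}}_\psi=(\psi_x-\Omega,k_{y_1}\cdots k_{y_i}\psi_x)+\cO(\eps)=\cO(\delta\bar\eta_x+\eps).
\]
Partitions with at least two blocks therefore contribute $\cO(\delta^2\bar\eta_x^2+\eps)$ to the cumulant in $\psi$. By \eqref{eq:kw}, the remaining term is
\[
 (k_{x_1}\psi_x,k_{x_2}\cdots k_{x_{j-1}}k_{x_j}\psi_x)=(w_{x_1},k_{x_2}\cdots k_{x_{j-1}}w_{x_j})+\cO(\delta\bar\eta_x^2+\eps).
\]
The main term on the right is the summand of the second sum. There are at most $C\ell^K$ tuples for each $x$, and summation completes the proof.
\end{proof}

\subsection{Density matrix error equivalence}

Errors in local observables are linear in $\chi$ to leading order.

\begin{lemma}[Error in local observables]\label{lem:obs}
For $O=O^\dag\in\cA_x(\ell)$ with $\|O\|\le1$,
\[
 \av O_\psi-\av O_\Omega=2\Re(O\Omega,\chi^x)+\cO(\delta\bar\eta_x+\eps).
\]
The same holds with $\chi$ in place of $\chi^x$.
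\end{lemma}

\begin{proof}
Define $S\in\cA_x(3\ell)$ as in \eqref{eq:S}, with $\tau_t^{x,3\ell}$ in place of $\tau_t$. Then $S^\dag=-S$, and $S=S_O+\cO(\eps)$ by \eqref{eq:LRint}. The operator $a:=O-\av O_\Omega-S$ satisfies $\|a\|\lesssim1$ and
\[
 a\Omega=\cO(\eps),\qquad a^\dag\Omega=2QO\Omega+\cO(\eps),\qquad\Re\av a_\psi=\av O_\psi-\av O_\Omega .
\]
Using first \eqref{eq:lin2} and then \eqref{eq:lin1},
\[
 \av a_\psi=(\psi_x,a\psi_x)=(\Omega,a\psi_x)+\cO(\delta\bar\eta_x+\eps)=(a^\dag\Omega,\chi^x)+\cO(\delta\bar\eta_x+\eps).
\]
This proves the first claim. The second follows from \eqref{eq:tail}.
\end{proof}

\section{Size-extensive {\it a posteriori} error estimates}\label{sec:apost}

We now eliminate the unknown vector $\chi$. We first treat general trial states, and then a class for which Assumption~\ref{as:prox} can be simplified.

\subsection{Short-range correlated trial states}

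With $Y_x$ from \eqref{eq:Y}, define
\[
 \mathcal E:=\Re\sum_{x\in\Lambda}\ \sum_{y\in B(x,R/2)}(\Res_y,Y_x\psi).
\]
This estimator involves only $H$, the number $\Delta$, and the reduced density matrices of $\psi$ on balls of radius $R$.

\begin{theorem}[Bounds for the ground-state energy]\label{thm:energy}
Let Assumptions~\ref{as:gap}, \ref{as:corr} and~\ref{as:prox} hold, and let $\zeta$ be given by \eqref{eq:zeta}. Then
\begin{align}
 0\le E-E_0&\le(1+\theta)\frac{\sigma^2}{\Delta}+N\zeta,\label{eq:rel}\\
 \sigma^2&\le C_0\ell^{2d}(E-E_0)+N\zeta,\label{eq:eff}\\
 |E-E_0-\mathcal E|&\le\theta\,(E-E_0)+N\zeta.\label{eq:exact}
\end{align}
\end{theorem}

\begin{proof}
Put $m_j:=(\chi,\bH^j\chi)$. Since $\chi=Q\chi$, we have $m_{j+1}\ge\Delta m_j$ for $j\ge0$. Thus \eqref{eq:quad} gives $\kappa_j=(1+\cO(\delta))m_j+\cO(N\eps)$, and hence
\begin{equation}\label{eq:chibound}
 m_j=(1+\cO(\delta))\kappa_j+\cO(N\eps),\qquad\|\chi\|^2\le C\kappa_j+\cO(N\eps),\qquad j=1,2 .
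\end{equation}
The inequality $m_1\le m_2/\Delta$ now gives \eqref{eq:rel}. By \eqref{eq:etachi}, $m_2\le C\ell^{2d}\|\chi\|^2+\cO(N\eps)$, which together with \eqref{eq:chibound} gives \eqref{eq:eff}.

For $y\in B(x,R/2)$, \eqref{eq:kw} and \eqref{eq:Y} yield
\[
 (\Res_y,Y_x\psi)=(V_x\Res_y,Y_x\psi_x)=(w_y,\chi_x)+\cO(\delta\eta_x\eta_y+\eps).
\]
By \eqref{eq:resolvent}, the terms $(w_y,\chi_x)$ with $|x-y|>R/2$ sum to $\cO(N\eps)$. Therefore $\mathcal E=m_1+\cO(\delta\eta^2+N\eps)$. Now \eqref{eq:exact} follows from \eqref{eq:quad}, \eqref{eq:etachi} and \eqref{eq:chibound} with $j=1$.
\end{proof}

\begin{theorem}[Bounds from higher cumulants]\label{thm:cum}
Let the assumptions of Theorem~\ref{thm:energy} hold. Let $q(\lambda)=\sum_{j=0}^{n-2}q_j\lambda^j$ be a real polynomial, and set
\[
 \mathcal E_q:=\sum_{j}q_j\kappa_{j+2},\qquad\mathcal R_q:=\Big(1+\sum_j|q_j|\Big)(\theta\sigma^2+N\zeta).
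\]
If $q(\lambda)\ge1/\lambda$ on $[\Delta,\infty)$, then $E-E_0\le\mathcal E_q+\mathcal R_q$. If $q(\lambda)\le1/\lambda$ on $[\Delta,\infty)$, then $E-E_0\ge\mathcal E_q-\mathcal R_q$.
\end{theorem}

\begin{proof}
By the spectral theorem, $(\chi,(\bH^2q(\bH)-\bH)\chi)$ is nonnegative in the first case and nonpositive in the second. By \eqref{eq:quad} and \eqref{eq:chibound} with $j=2$, it differs from $\mathcal E_q-(E-E_0)$ by at most $\mathcal R_q$.
\end{proof}

\begin{remark}[Connected moments expansion]
Suppose that $\kappa_3\ge\Delta\sigma^2/2>0$. With $s=\sigma^2/\kappa_3$, the polynomial $q(\lambda)=2s-s^2\lambda$ lies below $1/\lambda$, and Theorem~\ref{thm:cum} gives
\[
 E_0\le E-\sigma^4/\kappa_3+C(\theta\sigma^2+N\zeta).
\]
The first approximant $E-\sigma^4/\kappa_3$ of the connected moments expansion~\cite{Cios} is thus an upper bound for $E_0$, up to the stated remainder.
\end{remark}

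\begin{theorem}[Bounds for the reduced density matrices]\label{thm:dm}
Let the assumptions of Theorem~\ref{thm:energy} hold. For $1\le r\le\ell$,
\begin{equation}\label{eq:dm}
 \sum_{x\in\Lambda}\|\gamma_{B(x,r)}-\gamma^0_{B(x,r)}\|_1^2\le C_0r^d\sigma^2+N\zeta .
\end{equation}
At each site $x$, there also holds the local bound
\begin{equation}\label{eq:dmloc}
 \|\gamma_{B(x,\ell)}-\gamma^0_{B(x,\ell)}\|_1\le C_0\ell^{K_0}\bar\eta_x+\zeta .
\end{equation}
\end{theorem}

\begin{proof}
The bound \eqref{eq:dmloc} follows from Lemma~\ref{lem:obs} and $\|\chi^x\|\lesssim\bar\eta_x$. For \eqref{eq:dm}, choose self-adjoint operators $O_x\in\cA_x(r)$ of norm at most one that attain the trace norms. Applying \eqref{eq:bessel} to scalar multiples of the $O_x$ gives, by duality, $\sum_x|(O_x\Omega,\chi)|^2\le Cr^d\|\chi\|^2$. By Lemma~\ref{lem:obs}, the left-hand side of \eqref{eq:dm} is therefore at most $Cr^d\|\chi\|^2+\cO(\delta^2\eta^2+N\eps)$. We conclude with \eqref{eq:etachi} and \eqref{eq:chibound}.
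\end{proof}

\begin{corollary}[Bounds without remainder]\label{cor:norem}
There is $C_1=C_1(d,\Delta)$ with the following property. Let $0<v\le1/2$, and let Assumptions~\ref{as:gap}, \ref{as:corr} and~\ref{as:prox} hold with $n=3$ and $\ell\ge C_1\xi\log^2(\xi/v)$. Then \eqref{eq:intro1}, \eqref{eq:intro2} and \eqref{eq:intro3} hold.
\end{corollary}

\begin{proof}
Put $u:=\sqrt{\ell/\xi}\ge\sqrt{C_1}\log(\xi/v)$. For a constant $C'=C'(d,\Delta)$, and for $C_1$ large,
\[
 2C_0(1+\Delta)\ell^{2d}\zeta\le C'\xi^{K_0+2d}e^{-c_0u/2}\le v^2 .
\]
Hence $N\zeta\le\sigma^2/2$ and $N\zeta\le v\sigma^2/\Delta$. With \eqref{eq:rel}, \eqref{eq:eff} and \eqref{eq:dm}, this gives \eqref{eq:intro1} and \eqref{eq:intro2}. Finally, $N\zeta\le v\sigma^2/(2C_0\ell^{2d})\le v(E-E_0)$, so \eqref{eq:exact} gives \eqref{eq:intro3}.
\end{proof}

\subsection{Trial states prepared by a quasi-local unitary}\label{sec:prepared}

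In Corollary~\ref{cor:norem}, the radius at which proximity is needed grows slowly as $v\to0$. For the following states, proximity at a fixed scale propagates to the larger scales. In this subsection $n=3$, and the constants $C,c$ may also depend on $\xi$.

\begin{definition}[Prepared states]
Let $\xi\ge1$. We call $\psi$ $\xi$-prepared if $\psi=U\phi$, where $\phi$ is a product of on-site unit vectors (of definite parities for fermions) and $U\in\cA(\Lambda)$ is a unitary with the following property. For $r\ge1$, $s\ge0$ and $A\in\cA_x(r)$, both $UAU^\dag$ and $U^\dag AU$ lie within distance $(2r+1)^de^{-\sqrt{s/\xi}}\|A\|$ of $\cA_x(r+s)$.

Let $P_y\in\cA(\{y\})$ project onto the factor of $\phi$ at $y$, and put $\pi_y:=U(1-P_y)U^\dag$. The defect probability is $p:=\max_y\av{\pi_y}_\Omega$.
\end{definition}

Circuits of bounded depth are of this form. By \eqref{eq:LR}, so are unitary coupled cluster states with a bounded finite-range generator and a product reference. The $\pi_y$ are commuting projectors with $\pi_y\psi=0$, and $p=0$ exactly when $\psi$ is a multiple of $\Omega$.

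We say that the problem is {\em translation invariant} if $\Lambda=(\mathbb Z/L\mathbb Z)^d$, the $h_x$ are the translates of $h_0$, and the state $\av\cdot_\psi$ is invariant under translations.

\begin{theorem}[Bounds under a fixed local threshold]\label{thm:prep}
There are $\beta=\beta(d)>0$ and $p_*=p_*(d,\Delta,\xi)>0$ with the following property. Let Assumption~\ref{as:gap} hold, and let $\psi$ be $\xi$-prepared with $0<p\le p_*$. Then
\begin{equation}\label{eq:prep1}
 E-E_0\le(1+p^{2/5})\frac{\sigma^2}{\Delta}+N\exp(-p^{-\beta}).
\end{equation}
If the problem is also translation invariant, then $0<v\le1/2$ and
\begin{gather}
 \frac{c\,v}{\log^{4d}(1/v)}\le\frac{E-E_0}{N}\le(1+v^{1/3})\frac v\Delta,\label{eq:prep2}\\
 \|\gamma_{B(x,r)}-\gamma^0_{B(x,r)}\|_1^2\le Cr^dv\qquad\text{for }1\le r\le v^{-\beta}.\label{eq:prep3}
\end{gather}
\end{theorem}

\begin{proof}
For $X\subset\Lambda$, put $P_X:=\prod_{y\in X}P_y$. Then
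\begin{equation}\label{eq:PAP}
 P_X\hat AP_X=\av{\hat A}_\phi P_X\qquad\text{for }\hat A\in\cA(X).
\end{equation}

{\bf Step 1: correlations.} Let $A\in\cA_x(r)$ and $A'\in\cA_x^c(r+s)$ have norm at most one, and let $X:=B(x,r+s/2)$. Up to errors $C(r+s)^de^{-c\sqrt s}$, the operator $U^\dag AU$ equals some $\hat A\in\cA(X)$, and $UP_XU^\dag$ commutes with $A'$. Since $P_X\phi=\phi$, errors of the same order separate the successive quantities
\[
 \av{AA'}_\psi,\qquad(\phi,P_X\hat AP_X\,U^\dag A'U\phi)=\av{\hat A}_\phi\av{A'}_\psi,\qquad\av A_\psi\av{A'}_\psi .
\]
So Assumption~\ref{as:corr} holds with some $\xi'=\xi'(d,\xi)\ge\xi$. We use $\xi'$ in the definitions of $\eps$ and $\zeta$.

{\bf Step 2: proximity at all scales.} Let $\ell\ge\xi'$, $X:=B(x,2R)$ and $\Pi:=UP_XU^\dag$. Since $1-\Pi\le\sum_{y\in X}\pi_y$, we have $\|(1-\Pi)\Omega\|^2\le|X|p$. Hence the range of $\Pi$ contains a unit vector $\Omega'$ with $\|\Omega'-\Omega\|\le2\sqrt{|X|p}$. For $A\in\cA_x(R)$, the operator $U^\dag AU$ lies within $\cO(\eps\|A\|)$ of $\cA(X)$. So \eqref{eq:PAP} gives $\av A_{\Omega'}=\av A_\psi+\cO(\eps\|A\|)$. By \eqref{eq:uhl},
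\begin{equation}\label{eq:deltap}
 \delta\lesssim\sqrt p+\eps .
\end{equation}

Take $\ell:=p^{-3\beta}$. Choose $\beta$ so small that each of the finitely many powers of $\ell$ in this proof is at most $p^{-1/30}$. For $p_*$ small enough, we have $\ell\ge\max(\xi',C_0)$, and $\zeta$ and all terms $\cO(\eps)$ are at most $\exp(-p^{-\beta})$. Moreover, \eqref{eq:deltap} gives $\theta\le p^{2/5}$. Thus Assumption~\ref{as:prox} holds, and \eqref{eq:rel} gives \eqref{eq:prep1}.

{\bf Step 3: the residuals control $p$.} Choose $\hat\pi\in\cA_y(\ell)$ with $\hat\pi=\pi_y+\cO(\eps)$, and put $\alpha:=\|\hat\pi\Omega\|$. Lemma~\ref{lem:lift}, applied to $\Omega$, gives a unitary $Z\in\cA_y(2\ell)$ such that $a:=\hat\pi-\alpha Z$ satisfies $a\Omega=\cO(\eps)$. Since $\pi_y\psi=0$, \eqref{eq:lin2} yields
\[
 \alpha=\|\alpha Z\psi\|\le\|a\psi\|+\|\hat\pi\psi\|\lesssim\bar\eta_y+\eps .
\]
Therefore $p\lesssim\max_y\bar\eta_y^2+\eps$.

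{\bf Step 4: translation invariance.} Now $\eta_x^2=\eta^2/N$ for all $x$. Step~3, \eqref{eq:etachi} and \eqref{eq:chibound} give $p\lesssim v+\eps$. Conversely, $\eta_x\le\|k_x\psi_x\|\le C\delta+\cO(\eps)$, so Theorem~\ref{thm:quad} and \eqref{eq:deltap} give $v\lesssim p+\eps$. For $p_*$ small enough, it follows that
\[
 p^{11/10}\le v\le p^{9/10}\le1/2 .
\]
Then $\theta+\Delta\zeta/v\le2p^{2/5}\le p^{11/30}\le v^{1/3}$, and \eqref{eq:rel} gives the upper bound in \eqref{eq:prep2}. Since $v^{-\beta}\le\ell$ and $\zeta\le v$, and since the simple ground state is translation invariant, \eqref{eq:dm} gives \eqref{eq:prep3}.

For the lower bound, take instead $\ell:=C'\log^2(1/p)$, with $C'=C'(d,\Delta,\xi)$ so large that $\zeta\le p^2\le v/2$. By \eqref{eq:deltap}, Assumption~\ref{as:prox} holds for this $\ell$ as well when $p_*$ is small. Then \eqref{eq:eff} gives $v\le C\log^{4d}(1/p)\,(E-E_0)/N$, and $\log(1/p)\le\frac{10}9\log(1/v)$.
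\end{proof}

Under a uniqueness assumption in infinite volume, the condition on $p$ follows from a condition on the energy alone.

\begin{corollary}[Temple's inequality in the thermodynamic limit]\label{cor:thermo}
Fix a translation-invariant interaction $(h_x)_{x\in\mathbb Z^d}$ as in Section~\ref{sec:setting}. Suppose that Assumption~\ref{as:gap} holds, with the same $\Delta$, on the tori whose sides $L\ge3$ belong to a set $\mathcal L$. Suppose also that exactly one translation-invariant state $\omega$ of the infinite system minimizes $\omega(h_0)$. Then for every $\xi\ge1$ there is $e_*>0$, independent of $L$, with the following property. For $L\in\mathcal L$, every translation-invariant $\xi$-prepared state with
\[
 0<(E-E_0)/N\le e_*
\]
satisfies $0<v\le1/2$, \eqref{eq:prep2} and \eqref{eq:prep3}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:prep}, it suffices to show that $p\to0$ along any sequence of such states with $(E-E_0)/N\to0$. Since $\av{\pi_y}_\psi=0$, approximating $\pi_y$ in $\cA_y(1+s)$ and using translation invariance gives
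\[
 p\le2\|\gamma_{B(0,1+s)}-\gamma^0_{B(0,1+s)}\|_1+2\cdot3^de^{-\sqrt{s/\xi}} .
\]
So it is enough that the trace distance tends to zero for each fixed $s$. Passing to subsequences, we may assume that $L$ is constant or that $L\to\infty$. In the first case, $\|Q\psi\|^2\le(E-E_0)/\Delta\to0$, and we are done.

In the second case, use the restriction of $\omega$ to a box of side $L$ as a mixed trial state on the torus. This gives $E_0\le N\omega(h_0)+CL^{d-1}$. For fermions we also use that the lowest energies of the two parity sectors differ by at most $C$, as one sees by applying an odd on-site unitary. Every local limit point of the states $\av\cdot_\psi$ or $\av\cdot_\Omega$ is therefore a translation-invariant minimizer, and hence equals $\omega$. The local algebras are finite dimensional, so both sequences of reduced density matrices converge in trace norm to the same limit.
\end{proof}

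The threshold $e_*$ comes from compactness and is not explicit. The corollary applies to states of arbitrarily small error per site when the ground states are themselves $\xi$-prepared, uniformly in $L$. The results of Section~5.1 place no such restriction on the ground state.

\section{Examples}\label{sec:ex}

We test the statements on a model where everything can be computed by hand. Take one qubit per site and $h_x=\Delta|1\rangle\langle1|_x$ with $0<\Delta\le1$, so that $\Omega=|0\cdots0\rangle$ and $E_0=0$. Let $0<\rho<1$.

\begin{example}[The constant is sharp]
Let $\psi=\bigotimes_x(\sqrt{1-\rho}\,|0\rangle+\sqrt\rho\,|1\rangle)$. This state is $1$-prepared with $p=\rho$, and
\[
 E-E_0=N\Delta\rho,\qquad\sigma^2=N\Delta^2\rho(1-\rho),\qquad|(\Omega,\psi)|^2=(1-\rho)^N .
\]
Inequality \eqref{eq:temple} applies only if $N\rho<1$, while Theorem~\ref{thm:prep} applies for $\rho\le p_*$ and all $N$. Since $E-E_0=(1-\rho)^{-1}\sigma^2/\Delta$, the constant $1/\Delta$ cannot be lowered, and the factor in front of it cannot be replaced by $1$.
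\end{example}

\begin{example}[Proximity is needed at every site]
Let $\psi$ be a basis vector with $\rho N$ sites in the state $|1\rangle$. It is a product state with $\sigma=0$ and $E-E_0=N\Delta\rho$. For fixed $\rho$ and large $\ell$, this violates \eqref{eq:rel}. Hence Assumption~\ref{as:prox} cannot be dropped. Since $\rho$ can be arbitrarily small, a small energy error per site cannot replace it in the absence of translation invariance.
\end{example}

\begin{example}[Short-range correlations are needed]
Let $\psi$ be the normalized sum of all basis vectors with $\rho N$ sites in the state $|1\rangle$. Again $\sigma=0$ and $E-E_0=N\Delta\rho$. A ball of radius $R$ contains an excited site with probability at most $(2R+1)^d\rho$, so $\delta^2\le2(2R+1)^d\rho$. Fix any value of $\xi$ in \eqref{eq:zeta}, take $\ell$ large, and let $\rho$ be a suitable negative power of $\ell$. Then $\theta\le1$ and $\Delta\rho>\zeta$, so \eqref{eq:rel} fails. Hence Assumption~\ref{as:corr} cannot be dropped.
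\end{example}

\section{Conclusion}\label{sec:concl}

For a gapped finite-range lattice Hamiltonian, a short-range correlated state that is locally close to the ground state has a linearized error $\chi$. This vector describes the energy error, the energy cumulants and the reduced density matrices, uniformly in the volume. The variance then controls the energy error with Temple's constant $1/\Delta$, which gives an interacting lattice counterpart of the cluster bounds of~\cite{CDMSV}.

As for Temple's inequality, a lower bound on the gap is an input. The constants $C_0,K_0,c_0$ can be traced through the proofs, but we have not evaluated them, and a numerical certificate would require this. We do not treat degenerate ground states, long-range interactions, or the unbounded operators of the continuous electronic problem.

\appendix

\section{Proofs of the locality lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:gs}]
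Let $O\in\cA_x(r)$ and $O'\in\cA_x^c(r+s)$ be self-adjoint, of norm at most one, with $s\ge2$. They commute, so \eqref{eq:S} gives
\[
 2\big(\av{OO'}_\Omega-\av O_\Omega\av{O'}_\Omega\big)=\av{[O',S_O]}_\Omega .
\]
We have $[H,O]\in\cA_x(r+2)$ and $\|[H,O]\|\le Cr^d$. By \eqref{eq:LRint}, the right-hand side is at most $C(r+s)^{3d}e^{-c\sqrt s}$ in modulus. Splitting general operators into self-adjoint parts shows that $\Omega$ has correlation length at most $C$.

Put $D:=|x-y|$. We always have $|(QA_x\Omega,QA_y\Omega)|\le\|A_x\|\|A_y\|$. For $D\ge6r$, \eqref{eq:corr} with $s=D/3$ improves this by a factor $Ce^{-c\sqrt D}$. The Schur test gives \eqref{eq:bessel}.

Finally, \eqref{eq:filter} gives
\[
 (A_y\Omega,\bH^{-1}QA_x\Omega)=\int g(t)\,(A_y\Omega,Q\tau_t(A_x)\Omega)\,dt .
\]
By \eqref{eq:LRint}, replacing $\tau_t$ by $\tau_t^{x,r+D/4}$ costs $Ce^{-c\sqrt D}\|A_x\|\|A_y\|$. The evolved operator then lies in $\cA_x(5D/12)$, while $A_y\in\cA_x^c(3D/4)$. So \eqref{eq:corr} gives \eqref{eq:resolvent}.
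\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dyn}]
Let $\|A\|\le1$, $|s|\le T$ and $X:=B(x,r+7\ell)$. By \eqref{eq:k},
\[
 \bH-G=\sum_{y\notin X}\tilde k_y+\cO(\eps),\qquad(\bH-G)\Omega=\cO(\eps).
\]
For $y\notin X$, put $D:=|x-y|-r-5\ell>2\ell$. Then $h_y\in\cA_x^c(r+5\ell+D-2)$ and
\[
 \|[\tilde k_y,\tau_s(A)]\|\le\int|f(t)|\,\|[h_y,\tau_{s-t}(A)]\|\,dt\le C(R+D)^{2d}e^{-c\sqrt D}.
\]
Here we used \eqref{eq:LR} for $|t|\le D/(4\nu)$, where $\nu|s-t|\le D/2$, and the decay of $f$ elsewhere. Summing over $y$ gives $[\bH-G,\tau_s(A)]=\cO(\eps)$. Hence also $(\bH-G)\tau_s(A)\Omega=\cO(\eps)$.

It follows that the derivatives with respect to $s$ of
\[
 e^{i(t-s)G}\tau_s(A)e^{-i(t-s)G}\qquad\text{and}\qquad e^{i(t-s)G}e^{is\bH}A\Omega
\]
are $\cO(\eps)$. Integrating from $0$ to $t$ proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
Let $D:=\max_i|x_i-x_1|>R/2$. The numbers $|x_i-x_1|$ include $0$ and $D$. So there is $r\in[0,D]$ such that each of them is either at most $r$ or at least $r+D/j$, and both cases occur. Let $I_0$ be the set of indices of the first kind.

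For $C_0$ large we have $D/(4j)\ge2\ell$. By \eqref{eq:LRint}, we may replace each $A^i_{x_i}$ by an operator in $\cA_{x_i}(D/(4j))$ of norm at most $C$, at the cost $Ce^{-c\sqrt D}$. The operators indexed by $I_0$ then lie in $\cA_{x_1}(r+D/(4j))$, and the others in $\cA_{x_1}^c(r+D/(2j))$.

Let $M(I)$ be the expectation in $\phi$ of the ordered product over $I\subset\{1,\dots,j\}$. By \eqref{eq:corr},
\[
 |M(I)-M(I\cap I_0)M(I\setminus I_0)|\le CD^de^{-c\sqrt{D/\xi}} .
\]
The cumulant \eqref{eq:cumdef} is a polynomial in the bounded numbers $M(I)$, and it vanishes when they all factorize in this way. It is therefore at most $CD^de^{-c\sqrt{D/\xi}}$ in modulus. There are at most $(2D+1)^{dj}$ tuples for each $D$. Since $\xi\le\ell$,
\[
 \sum_{D>R/2}D^Ke^{-c\sqrt{D/\xi}}\le C\xi^{K+1}e^{-(c/2)\sqrt{R/(2\xi)}}\lesssim\eps .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Anderson} P.~W. Anderson, {\em Limits on the energy of the antiferromagnetic ground state}, Phys. Rev., 83 (1951), p.~1260.

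\bibitem{Bord} A.~Bordignon, E.~Canc\`es, G.~Dusson, G.~Kemlin, R.~A. Lainez Reyes, and B.~Stamm, {\em Fully guaranteed and computable error bounds on the energy for periodic Kohn--Sham equations with convex density functionals}, arXiv:2409.11769.

\bibitem{BH} F.~G. S.~L. Brand\~ao and M.~Horodecki, {\em Exponential decay of correlations implies area law}, Comm. Math. Phys., 333 (2015), pp.~761--798.

\bibitem{CDMSV} E.~Canc\`es, G.~Dusson, Y.~Maday, B.~Stamm, and M.~Vohral\'ik, {\em Guaranteed a posteriori bounds for eigenvalues and eigenvectors: multiplicities and clusters}, Math. Comp., 89 (2020), pp.~2563--2611; arXiv:2008.04140.

\bibitem{Cios} J.~Cioslowski, {\em Connected moments expansion: a new tool for quantum many-body theory}, Phys. Rev. Lett., 58 (1987), pp.~83--85.

\bibitem{Eisert} J.~Eisert, {\em Lower bounds to variational problems with guarantees}, arXiv:2301.06142.

\bibitem{FFS} H.~Fawzi, O.~Fawzi, and S.~O. Scalet, {\em Certified algorithms for equilibrium states of local quantum Hamiltonians}, Nat. Commun., 15 (2024), 7394.

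\bibitem{FvdG} C.~A. Fuchs and J.~van~de Graaf, {\em Cryptographic distinguishability measures for quantum-mechanical states}, IEEE Trans. Inform. Theory, 45 (1999), pp.~1216--1227.

\bibitem{Has} M.~B. Hastings, {\em Solving gapped Hamiltonians locally}, Phys. Rev. B, 73 (2006), 085115.

\bibitem{HK} M.~B. Hastings and T.~Koma, {\em Spectral gap and exponential decay of correlations}, Comm. Math. Phys., 265 (2006), pp.~781--804.

\bibitem{HW} M.~B. Hastings and X.-G. Wen, {\em Quasiadiabatic continuation of quantum states: the stability of topological ground-state degeneracy and emergent gauge invariance}, Phys. Rev. B, 72 (2005), 045141.

\bibitem{HHS} C.~Hubig, J.~Haegeman, and U.~Schollw\"ock, {\em Error estimates for extrapolations with matrix-product states}, arXiv:1711.01104.

\bibitem{KI} T.~Kashima and M.~Imada, {\em Path-integral renormalization group method for numerical study on ground states of strongly correlated electronic systems}, J. Phys. Soc. Japan, 70 (2001), pp.~2287--2299.

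\bibitem{Kato} T.~Kato, {\em On the upper and lower bounds of eigenvalues}, J. Phys. Soc. Japan, 4 (1949), pp.~334--339.

\bibitem{Kit} A.~Kitaev, {\em Anyons in an exactly solved model and beyond}, Ann. Physics, 321 (2006), pp.~2--111.

\bibitem{KAAV} T.~Kuwahara, I.~Arad, L.~Amico, and V.~Vedral, {\em Local reversibility and entanglement structure of many-body ground states}, Quantum Sci. Technol., 2 (2017), 015005.

\bibitem{LR} E.~H. Lieb and D.~W. Robinson, {\em The finite group velocity of quantum spin systems}, Comm. Math. Phys., 28 (1972), pp.~251--257.

\bibitem{NS} B.~Nachtergaele and R.~Sims, {\em Lieb--Robinson bounds and the exponential clustering theorem}, Comm. Math. Phys., 265 (2006), pp.~119--130.

\bibitem{NSY} B.~Nachtergaele, R.~Sims, and A.~Young, {\em Lieb--Robinson bounds, the spectral flow, and stability of the spectral gap for lattice fermion systems}, arXiv:1705.08553.

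\bibitem{PA} M.~Plazanet and T.~Ayral, {\em Optimizing unitary coupled cluster wave functions on quantum hardware: error bound and resource-efficient optimizer}, arXiv:2410.15129.

\bibitem{RS} T.~Rohwedder and R.~Schneider, {\em Error estimates for the coupled cluster method}, ESAIM Math. Model. Numer. Anal., 47 (2013), pp.~1553--1582.

\bibitem{Sorella} S.~Sorella, {\em Generalized Lanczos algorithm for variational quantum Monte Carlo}, Phys. Rev. B, 64 (2001), 024512.

\bibitem{Temple} G.~Temple, {\em The theory of Rayleigh's principle as applied to continuous systems}, Proc. Roy. Soc. London Ser. A, 119 (1928), pp.~276--293.

\bibitem{Uhl} A.~Uhlmann, {\em The ``transition probability'' in the state space of a $*$-algebra}, Rep. Math. Phys., 9 (1976), pp.~273--279.

\bibitem{Wu} D.~Wu, R.~Rossi, F.~Vicentini, et al., {\em Variational benchmarks for quantum many-body problems}, Science, 386 (2024), pp.~296--301; arXiv:2302.04919.

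\bibitem{YC} Q.~Yang and P.~Corboz, {\em Transfer-matrix calculus for infinite matrix product states}, arXiv:2611.18427.

\bibitem{YSL} C.~Yin, F.~M. Surace, and A.~Lucas, {\em Theory of metastable states in many-body quantum systems}, arXiv:2408.05261.

\end{thebibliography}

\end{document}
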